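# Sequential optimality conditions with operator subgradients: separability and order completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known qualification free sequential optimality conditions for $f+g\circ h$ describe the $K$-convex map $h:X\to Y$ through its scalarizations. We study when linear operators can be used instead. Let $X$ be a separable Banach space, $K$ any closed convex cone in a Banach space $Y$, and $h$ locally Lipschitz. Then $h$ is the supremum of its continuous affine minorants, and the subgradients of its scalarizations are norm limits of scalarized approximate operator subgradients. If $X$ is also reflexive, this gives necessary and sufficient sequential optimality conditions in operator form. We prove three converses. Every nonseparable Banach space carries a Lipschitz sublinear operator into a space $C(\Omega)$ that has no affine minorant. For a normal cone, exact subgradients can always be used in the optimality conditions if and only if the decreasing sequences in $K$ converge. Finally, a vector lattice is Dedekind complete if and only if every sublinear operator with values in it has a linear minorant.

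**Key Words.** convex operator, operator subgradient, chain rule, sequential optimality conditions, Hahn–Banach–Kantorovich theorem

**AMS subject classification.** 90C25, 90C46, 46A40, 46B26, 49J52

## 1 Introduction

Let $X$ and $Y$ be Banach spaces, with $Y$ ordered by a closed convex cone $K$. We are concerned with the problem

$$(P)\quad \inf_{x\in X}\,[f(x)+g(h(x))],$$

in which $f$ and $g$ are proper, convex and lower semicontinuous, $g$ is $K$-increasing, and $h:X\to Y$ is $K$-convex and continuous. Building on work of Thibault [17], Boţ, Csetnek and Wanka [5] characterized the solutions of $(P)$ for reflexive $X$ and arbitrary $Y$, with no qualification condition. Their criterion uses subgradients

$$u_n^*\in\partial f(x_n),\qquad y_n^*\in\partial g(y_n),\qquad v_n^*\in\partial(y_n^*h)(x_n)$$

at nearby points, with $u_n^*+v_n^*\to0$. The same multiplier $y_n^*$ occurs in the last two inclusions. It is therefore natural to ask for a chain rule in the usual sense, $v_n^*=y_n^*\circ T_n$, where the linear operator $T_n$ is a subgradient of $h$ itself.

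The obstacle is that such operators may not exist. The classical theorems require a Dedekind complete lattice or weakly compact order intervals (Valadier [19], Zowe [20]), or monotone completeness (Fel'dman [9], Borwein [3]). The representation of convex operators by affine minorants is likewise developed under order completeness in [4]; see also [13], and [8] for recent work with values in $L_p$. These assumptions exclude $C[0,1]$, the constraint space of semi-infinite programming. For sublinear operators from a separable space into $C(\Omega)$, Linke [14] obtained linear minorants by selection theory.

We show that passing to sequences, which removes qualification conditions, also removes the completeness of the order, and we determine how far this goes.

**(I)** Let $X$ be separable and $h$ locally Lipschitz, which is automatic if $K$ is normal. With no further assumption on $Y$ or $K$, approximate operator subgradients exist everywhere and generate the subdifferentials of all scalarizations (Theorem 3.2). For separable reflexive $X$, they characterize the solutions of $(P)$ (Theorem 3.4).

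**(II)** A Banach space $X$ has the first property for all $Y$ and $K$ if and only if it is separable (Theorem 4.1).

**(III)** For normal $K$, the optimality conditions hold with exact subgradients, for all reflexive $X$ and all data, if and only if every decreasing sequence in $K$ converges (Theorem 4.2).

**(IV)** A vector lattice is Dedekind complete if and only if every sublinear operator into it has a linear minorant (Theorem 4.5). This identifies, among Banach lattices, those in which continuous convex operators on all Banach spaces have affine minorants. We also identify them among separable spaces with a normal cone (Theorem 4.6).

Statement (IV) should be compared with the theorem of Bonnice, Silverman and To [2], [18] (see also Ioffe [11]). That theorem derives completeness from the ability to extend *every* dominated linear operator from *every* subspace. For lattices, we show that the existence of one linear minorant for each sublinear operator is enough.

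The mollification used for (I) is a known device [10], [12]. When $K$ is a subspace, (I) contains the theorem of Godefroy and Kalton [10] that a quotient map onto a separable space with a Lipschitz right inverse has a bounded linear one. Counterexamples related to (II) on particular nonseparable spaces go back to [7] and [14], and a characterization of metrizability by selections of lower semicontinuous multifunctions is given in [16]. The positive half of (III) rests on the argument of [9] and [3]. The operator constructed for (IV) is modelled on the Lovász extension [15]. We do not characterize the spaces $Y$ that are neither lattices nor separable (see Remark 4.7).

Section 2 fixes the notation and recalls the result of [5]. Section 3 contains (I), and Section 4 the converse statements.

## 2 Preliminaries

All spaces are real. Unless stated otherwise, $X$ and $Y$ are Banach spaces and $K\subseteq Y$ is a closed convex cone, not necessarily pointed. We write $y\le y'$ for $y'-y\in K$. The dual cone is $K^*$, and $y\in K$ exactly when $\langle y^*,y\rangle\ge0$ for all $y^*\in K^*$. The closed ball with centre $a$ and radius $r$ is $B(a,r)$. Limits and closures refer to the norm unless another topology is named.

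A map $h:X\to Y$ is *$K$-convex* if $h(tx+(1-t)x')\le th(x)+(1-t)h(x')$ for all $x,x'\in X$ and $t\in[0,1]$. It is *sublinear* if it is also positively homogeneous. For $y^*\in K^*$, the scalarization $y^*h=y^*\circ h$ is convex.

An *affine minorant* of $h$ is a continuous affine map $A$ with $A(x)\le h(x)$ for all $x$. If $h$ is sublinear, the linear part of $A$ is again a minorant: replace $x$ by $nx$, divide by $n$ and let $n\to\infty$.

Let $L(X,Y)$ be the space of bounded linear operators. For $a\in X$, $e\in K$ and $\varepsilon>0$ put

$$\partial_eh(a)=\{T\in L(X,Y): T(x-a)\le h(x)-h(a)+e\ \ \forall x\in X\},$$

$$\partial^\varepsilon h(a)=\bigcup\{\partial_eh(a): e\in K,\ \|e\|\le\varepsilon\}.$$

The elements of $\partial h(a):=\partial_0h(a)$ are the *(exact) subgradients* of $h$ at $a$. The convex set $\partial^\varepsilon h(a)$ consists of the linear parts of the affine minorants $A$ with $\|h(a)-A(a)\|\le\varepsilon$.

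For a scalar function $\varphi$, the set $\partial_\eta\varphi(a)$ is the usual $\eta$-subdifferential. We use the Brøndsted–Rockafellar theorem [6] in the following form. If $\varphi$ is proper, convex and lower semicontinuous, $\eta>0$ and $x^*\in\partial_\eta\varphi(a)$, then there are $x$ and $z^*\in\partial\varphi(x)$ with $\|x-a\|\le\sqrt\eta$ and $\|z^*-x^*\|\le\sqrt\eta$.

The cone $K$ is *normal* if, for some $c>0$, the relation $u\le v\le w$ implies $\|v\|\le c\max\{\|u\|,\|w\|\}$. We say that a normal cone has the *Daniell property* if every decreasing sequence in it converges. The next lemma is standard (see [3]).

**Lemma 2.1** *Let $K$ be normal and let $h$ be $K$-convex and continuous. Then $h$ is locally Lipschitz. Moreover, a linear map $T$ with $T(x-a)\le h(x)-h(a)$ for all $x$ is bounded.*

**Proof.** Let $h$ be bounded on $B(a,2r)$. For distinct $x,x'\in B(a,r)$ put $t=\|x'-x\|$ and $u=(x'-x)/t$. By convexity,

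$$\frac{h(x)-h(x-ru)}{r}\le\frac{h(x')-h(x)}{t}\le\frac{h(x'+ru)-h(x')}{r},$$

and normality bounds the middle term. The second assertion follows in the same way from $h(a)-h(a-v)\le Tv\le h(a+v)-h(a)$. $\square$

A vector lattice is *Dedekind complete* if each nonempty subset that is bounded above has a supremum. By the Hahn–Banach–Kantorovich theorem (see [13]), every sublinear operator from a vector space into such a lattice has a linear minorant.

For the problem $(P)$ we always assume the following.

**(H)** The functions $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous, and $g$ is $K$-increasing on $Y$. The map $h:X\to Y$ is $K$-convex and continuous, and $a\in\operatorname{dom}f\cap h^{-1}(\operatorname{dom}g)$.

The closedness of $K$ is no restriction here, since (H) for a convex cone implies (H) for its closure. We shall repeatedly refer to sequences that satisfy

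$$\begin{cases}u_n^*\in\partial f(x_n),\quad y_n^*\in K^*\cap\partial g(y_n),\quad x_n\to a,\quad y_n\to h(a),\\ f(x_n)+\langle y_n^*,h(x_n)-h(a)\rangle\to f(a),\\ g(y_n)-\langle y_n^*,y_n-h(a)\rangle\to g(h(a)).\end{cases}\tag{1}$$

**Theorem 2.2** ([5, Theorem 3.9]) *Assume (H) and let $X$ be reflexive. Then $a$ solves $(P)$ if and only if there are sequences satisfying (1) and elements $v_n^*\in\partial(y_n^*h)(x_n)$ with $u_n^*+v_n^*\to0$.*

## 3 Sequential optimality conditions in operator form

### 3.1 The general approximation result

In this subsection $X$ is separable. Choose a dense sequence $(v_i)_{i\ge1}$ in $B(0,1)$ and an even $C^1$ probability density $\varrho$ on $\mathbb R$ that is supported in $[-1,1]$. Let $\mu$ be the corresponding product measure on $[-1,1]^{\mathbb N}$, and put $\xi(t)=\sum_i2^{-i}t_iv_i$. The map $\xi$ is continuous, has mean zero and satisfies $\|\xi\|\le1$. For continuous $h$ and $\delta>0$ define the Bochner integral

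$$h_\delta(x)=\int h(x+\delta\xi(t))\,d\mu(t).$$

Tangents of $h_\delta$ need not lie below $h$. Part (c) of the next lemma corrects this.

**Lemma 3.1** *Let $h$ be $K$-convex, continuous, and $L$-Lipschitz on $B(a,2r)$. Let $0<2\delta\le r$ and $\|x-a\|<r$. Then:*

*(a) $h_\delta$ is $K$-convex and continuous, and $h\le h_\delta$ on $X$;*

*(b) $h_\delta$ has a Gâteaux derivative $T\in L(X,Y)$ at $x$, and $\|T\|\le L$;*

*(c) the map $A(z)=2h_\delta(x)-h_{2\delta}(x)+T(z-x)$ is an affine minorant of $h$, and*

$$\|h(a)-A(a)\|\le4L\delta+2L\|x-a\|.$$

**Proof.** (a) Convexity is preserved because $K$ is closed. Continuity follows from dominated convergence, since $\xi$ has compact range. Jensen's inequality for the functions $y^*h$, $y^*\in K^*$, gives $h\le h_\delta$.

(b) Fix $i$ and put $\tau=2^{-i}\delta$. Let $H$ be defined like $h_\delta$, but with the $i$-th term of $\xi$ omitted. Then $H$ is continuous, and for all $z\in X$ and $s\in\mathbb R$,

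$$h_\delta(z+sv_i)=\int_{\mathbb R}H(z+\tau tv_i)\,\varrho(t-s/\tau)\,dt.$$

Thus the derivative of $h_\delta$ at $z$ in the direction $v_i$ exists. It equals $-\tau^{-1}\int H(z+\tau tv_i)\varrho'(t)\,dt$, which is continuous in $z$.

It follows that $(s_1,\dots,s_m)\mapsto h_\delta(x+\sum s_iv_i)$ is $C^1$ for every $m$. Hence

$$Tv=\lim_{s\to0}\frac{h_\delta(x+sv)-h_\delta(x)}{s}$$

exists and is linear in $v$ on $\operatorname{span}\{v_i\}$. The map $h_\delta$ is $L$-Lipschitz on $B(a,r)$. Therefore $\|Tv\|\le L\|v\|$, and by density the limit exists for all $v\in X$ and is given by the continuous extension of $T$.

(c) Let $z\in X$. We have $\frac12(x+z)+\delta\xi=\frac12z+\frac12(x+2\delta\xi)$. The convexity of $h_\delta$ and of $h$ therefore gives

$$h_\delta(x)+\tfrac12T(z-x)\le h_\delta\Big(\frac{x+z}2\Big)\le\tfrac12h(z)+\tfrac12h_{2\delta}(x).$$

This says that $A(z)\le h(z)$. The estimate follows from $\|h_\delta(x)-h(x)\|\le L\delta$, $\|h_{2\delta}(x)-h(x)\|\le2L\delta$ and $\|T\|\le L$. $\square$

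**Theorem 3.2** *Let $X$ be separable, and let $h:X\to Y$ be $K$-convex, continuous, and Lipschitz near $a$. Then $\partial^\varepsilon h(a)\ne\emptyset$ for all $\varepsilon>0$. For every $y^*\in K^*$,*

$$\partial(y^*h)(a)=\bigcap_{\varepsilon>0}\operatorname{cl}\{y^*\circ T: T\in\partial^\varepsilon h(a)\}.\tag{2}$$

**Proof.** Choose $L,r>0$ as in Lemma 3.1. Part (c) with $x=a$ and small $\delta$ gives the first assertion.

If $T\in\partial^\varepsilon h(a)$, then $y^*\circ T$ lies in the closed set $\partial_{\varepsilon\|y^*\|}(y^*h)(a)$. This proves "$\supseteq$".

Conversely, let $x^*\in\partial(y^*h)(a)$, and put $\varphi=y^*h_\delta$ and $\eta=(1+\|y^*\|)L\delta$. For small $\delta$ and all $z\in X$,

$$\varphi(z)\ge\langle y^*,h(z)\rangle\ge\langle y^*,h(a)\rangle+\langle x^*,z-a\rangle\ge\varphi(a)+\langle x^*,z-a\rangle-\eta.$$

The Brøndsted–Rockafellar theorem gives $x$ and $z^*\in\partial\varphi(x)$ with $\|x-a\|\le\sqrt\eta$ and $\|z^*-x^*\|\le\sqrt\eta$. Once $\sqrt\eta<r$, Lemma 3.1 applies at $x$. By (b), $z^*=y^*\circ T$. By (c), $T\in\partial^\varepsilon h(a)$ whenever $4L\delta+2L\sqrt\eta\le\varepsilon$. Now let $\delta\to0$. $\square$

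Since $K$ is closed, we obtain a Fenchel–Moreau theorem that needs no completeness of the order.

**Corollary 3.3** *Let $X$ be separable and let $h$ be $K$-convex and locally Lipschitz. For each $x$, the value $h(x)$ is a least upper bound of the values $A(x)$ of the affine minorants of $h$, and it is a limit of such values. If $h$ is sublinear, it has a minorant in $L(X,Y)$.*

### 3.2 Composed convex optimization problems

We can now replace the scalarizations in Theorem 2.2 by operators.

**Theorem 3.4** *Assume (H). Let $X$ be separable and reflexive, and let $h$ be locally Lipschitz, which holds in particular if $K$ is normal. Then $a$ solves $(P)$ if and only if there are sequences satisfying (1) and*

$$e_n\in K,\quad T_n\in\partial_{e_n}h(x_n),\quad(1+\|y_n^*\|)\|e_n\|\to0,\quad u_n^*+y_n^*\circ T_n\to0.\tag{3}$$

*The conditions (1) and (3) are sufficient for optimality under (H) alone.*

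**Proof.** Let $a$ be a solution, and take the sequences of Theorem 2.2. Apply (2) at $x_n$ with $\varepsilon=1/(n(1+\|y_n^*\|))$. This gives $T_n\in\partial^\varepsilon h(x_n)$ with $\|y_n^*\circ T_n-v_n^*\|\le1/n$, and (3) follows.

Conversely, assume (1) and (3), and let $x\in X$. Since $y_n^*\in K^*$, the three subgradient inequalities give

$$\begin{aligned}f(x)+g(h(x))\ \ge\ &f(x_n)+\langle y_n^*,h(x_n)-h(a)\rangle+g(y_n)-\langle y_n^*,y_n-h(a)\rangle\\&+\langle u_n^*+y_n^*\circ T_n,\,x-x_n\rangle-\langle y_n^*,e_n\rangle.\end{aligned}$$

The right-hand side tends to $f(a)+g(h(a))$. $\square$

The choice $f=-x^*$ yields the chain rule.

**Corollary 3.5** *Let $X$, $g$ and $h$ be as in Theorem 3.4, and let $h(a)\in\operatorname{dom}g$. Then $x^*\in\partial(g\circ h)(a)$ if and only if there are sequences with*

$$\begin{cases}y_n^*\in K^*\cap\partial g(y_n),\quad e_n\in K,\quad T_n\in\partial_{e_n}h(x_n),\quad y_n^*\circ T_n\to x^*,\\ x_n\to a,\quad y_n\to h(a),\quad(1+\|y_n^*\|)\|e_n\|\to0,\\ \langle y_n^*,h(x_n)-h(a)\rangle\to0,\quad g(y_n)-\langle y_n^*,y_n-h(a)\rangle\to g(h(a)).\end{cases}$$

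**Remark 3.6** (a) These results apply where exact subgradients are missing on an open set. For example, the map $h:\mathbb R\to C[0,1]$ with $h(x)(t)=|x-t|$ has none at any $x\in(0,1)$. A subgradient would be a continuous function equal to $1$ for $t<x$ and to $-1$ for $t>x$.

(b) Theorem 2.2 needs only the continuity of $h$, but for the operator form this is not enough. Let $q:\ell_1\to\ell_2$ be a bounded linear surjection and put $K=\ker q$. By the Bartle–Graves theorem [1], $q$ has a continuous right inverse $h$, and every right inverse is $K$-convex. An affine minorant of $h$ would give a bounded linear right inverse of $q$. This is impossible, since $\ell_2$ does not embed into $\ell_1$.

## 4 Necessity of the hypotheses

### 4.1 The case $X$ is not separable

**Theorem 4.1** *For a Banach space $X$ the following statements are equivalent:*

*(a) $X$ is separable;*

*(b) for all $Y$ and $K$, formula (2) holds at every point for every locally Lipschitz $K$-convex map $h:X\to Y$;*

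*(c) for every compact space $\Omega$, every Lipschitz sublinear operator $X\to C(\Omega)$ has an affine minorant.*

*If $X$ is reflexive, they are also equivalent to the following: for all $Y$, $K$ and all data satisfying (H) with $h$ locally Lipschitz, every solution of $(P)$ admits sequences satisfying (1) and (3).*

**Proof.** Theorem 3.2 gives (a)$\Rightarrow$(b). Formula (2) with $y^*=0$ gives (b)$\Rightarrow$(c). For reflexive $X$, the last statement follows from (a) by Theorem 3.4, and it implies (c) by taking $f=0$ and $g=0$. It remains to show that (c) fails if $X$ is not separable.

Let $\Omega$ be the set of all sublinear functions $q:X\to\mathbb R$ with $q\le\|\cdot\|$. It is compact in the topology of pointwise convergence. Define

$$p:X\to C(\Omega),\qquad p(x)(q)=q(x).$$

This operator is sublinear and $1$-Lipschitz. Suppose that it has an affine minorant, and hence a linear minorant $T$. For $q\in\Omega$ put $s(q)(x)=(Tx)(q)$. Then $s(q)\in X^*$ and $s(q)\le q$, and the map $s$ is weak* continuous.

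By the Stone–Weierstrass theorem, every function in $C(\Omega)$ depends only on the values of $q$ on some countable subset of $X$. Start with a countable linearly independent infinite set. For each of its points $z$, add a countable set on which $Tz$ depends, and repeat this step countably often. The closed linear span $Z$ of the resulting set is separable and infinite-dimensional, and

$$q|_Z=q'|_Z\ \Longrightarrow\ s(q)|_Z=s(q')|_Z.\tag{4}$$

Since $Z\neq X$, there is $x^*\in X^*$ that vanishes on $Z$ and has norm $1/2$.

Fix $n\ge2$. Choose $u_1,\dots,u_n\in X^*$ of norm at most $1/n$ whose restrictions to $Z$ are linearly independent. A linear functional below the maximum of finitely many functionals lies in their convex hull. Hence $s(\max_iu_i)=\sum\lambda_iu_i$ with $\lambda_i\ge0$ and $\sum\lambda_i=1$. After renumbering, $\lambda_1\le1/n$. Consider the elements

$$q_n=\max\{u_1+x^*,u_2,\dots,u_n\},\qquad q_n'=\max\{u_1,u_2+x^*,\dots,u_n+x^*\}$$

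of $\Omega$. Both agree with $\max_iu_i$ on $Z$. By (4) and linear independence, $s(q_n)$ and $s(q_n')$ are convex combinations of the listed functionals with the same weights $\lambda_i$. Therefore

$$\|s(q_n)\|\le2/n,\qquad\|s(q_n')-x^*\|\le2/n.$$

But $q_n$ and $q_n'$ both converge to $\max\{0,x^*\}$ in $\Omega$. This contradicts the continuity of $s$. $\square$

### 4.2 The case of exact subgradients

**Theorem 4.2** *For a normal cone $K$ the following statements are equivalent:*

*(a) $K$ has the Daniell property;*

*(b) for every reflexive $X$ and all data satisfying (H), every solution of $(P)$ admits sequences satisfying (1) and (3) with $e_n=0$;*

*(c) the assertion in (b) holds for $X=\mathbb R$ and linear $f$ and $g$.*

**Proof.** (a)$\Rightarrow$(b). We recall the argument of [9] and [3], which is valid for every Banach space $X$. Under (a), each decreasing net that is bounded below converges, since otherwise it would contain a decreasing sequence that is not Cauchy. Thus the directional derivatives of $K$-convex maps exist as norm limits, and they are sublinear. For a sublinear $q$ one has $q'(w;\cdot)\le q$ and $q'(w;\pm w)=\pm q(w)$.

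Fix $x,v\in X$ and put $p=h'(x;\cdot)$. A chain of sublinear operators has a pointwise infimum, which is sublinear. So Zorn's lemma gives a minimal sublinear operator $T\le p'(v;\cdot)$. By minimality, $T=T'(w;\cdot)$ for all $w$. Hence $T$ is odd, and therefore linear. Moreover $Tv=p(v)$, and $T\in\partial h(x)$ by Lemma 2.1.

Consequently, for $y^*\in K^*$ the convex set $\{y^*\circ T:T\in\partial h(x)\}$ has the same support function as $\partial(y^*h)(x)$. It is therefore weak* dense in $\partial(y^*h)(x)$, and norm dense if $X$ is reflexive. Now (b) follows from Theorem 2.2.

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Let $(b_n)_{n\ge1}$ be a decreasing sequence in $K$ that does not converge. Put

$$C=\operatorname{co}\{b_n:n\ge1\},\qquad D=\{e\in K: e\le b_n\ \forall n\}.$$

We claim that $C$ and $D-K$ have positive distance. Indeed, suppose that $\|w-e+k\|\le\varepsilon$ with $w\in C$, $e\in D$ and $k\in K$. For large $n$ we have $0\le b_n-e\le w-e+k$, and so $\|b_n-e\|\le c\varepsilon$. If this were possible for every $\varepsilon$, then $(b_n)$ would be a Cauchy sequence.

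By separation there are $y^*\in K^*$ and $m\in\mathbb R$ with

$$0\le\sup_{e\in D}\langle y^*,e\rangle<m<\inf_n\langle y^*,b_n\rangle.\tag{5}$$

Let $\beta(t)=0$ for $t\le0$, $\beta(t)=b_n$ for $\frac1{n+1}<t\le\frac1n$, and $\beta(t)=b_1$ for $t>1$. Since $\beta$ is increasing and bounded, the map $h(x)=\int_0^x\beta(t)\,dt$ is $K$-convex and Lipschitz. Put $f(x)=-mx$ and $g=y^*$. By (5), the point $a=0$ solves $(P)$.

Identify $L(\mathbb R,Y)$ with $Y$, and let $T\in\partial h(x)$. Comparison with difference quotients shows that $T\in D$ if $x\le0$, and that $T\ge b_n$ for some $n$ if $x>0$. By (5), the numbers $\langle y^*,T\rangle$ stay at a positive distance from $m$. As (1) forces $u_n^*=-m$ and $y_n^*=y^*$, condition (3) cannot hold with $e_n=0$. $\square$

### 4.3 The case $X$ is arbitrary

We now fix the ordered space and let the domain vary. The task is to encode a gap between two transfinite chains in one sublinear operator, although no infinite sums or suprema are available in the range. We identify an ordinal with the set of its predecessors.

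Let $\kappa>0$ be an ordinal and $\Lambda$ a set. Call $S\subseteq\Lambda^\kappa$ *large* if, for every $\alpha<\kappa$, it contains infinitely many functions with one and the same restriction to $\alpha$.

**Lemma 4.3** *Let $\chi:\Lambda^\kappa\to C$ be a map, where $|\Lambda|>\max\{|C|,\aleph_0\}$. Then $\chi$ is constant on a large set.*

**Proof.** Suppose not. Then for each $z\in C$ there is $\alpha_z<\kappa$ such that every element of $\Lambda^{\alpha_z}$ has only finitely many extensions in $\chi^{-1}(z)$.

Define $\gamma\in\Lambda^\kappa$ by recursion. Given $\gamma|\alpha$, consider its extensions $\gamma'\in\Lambda^\kappa$ with $\alpha_{\chi(\gamma')}=\alpha$. There are at most $\max\{|C|,\aleph_0\}$ of them, so we can choose $\gamma(\alpha)$ different from all their values at $\alpha$. At the stage $\alpha=\alpha_{\chi(\gamma)}$, the function $\gamma$ is itself one of these extensions, which is a contradiction. $\square$

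We write $c_{00}(\Gamma)$ for the space of finitely supported real functions on $\Gamma$, and $\mathbf 1_F$ for the characteristic function of $F$.

**Proposition 4.4** *Let $E$ be an ordered vector space, and let $\kappa,\kappa'$ be nonzero ordinals. Let $(b_\alpha)_{\alpha<\kappa}$ be decreasing and $(a_\beta)_{\beta<\kappa'}$ increasing in $E$, with $a_\beta\le b_\alpha$ for all $\alpha,\beta$. Then there are a set $\Gamma$ and a sublinear operator $p:c_{00}(\Gamma)\to E$ with the following property. If $p$ has a linear minorant, then some $e\in E$ satisfies*

$$a_\beta-\tfrac1n(a_\beta-a_0)\le e\le b_\alpha+\tfrac1n(b_0-b_\alpha)\qquad\forall\alpha<\kappa,\ \beta<\kappa',\ n\ge1.\tag{6}$$

*If $E$ is a Banach space ordered by a closed normal cone, then $p$ extends to a Lipschitz sublinear operator on $\ell_1(\Gamma)$.*

**Proof.** Choose first $\Lambda_2$ and then $\Lambda_1$ such that

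$$|\Lambda_2|>\max\{|E|,\aleph_0\},\quad\Gamma_2=\Lambda_2^{\kappa'},\qquad|\Lambda_1|>\max\{|E^{\Gamma_2}|,\aleph_0\},\quad\Gamma_1=\Lambda_1^{\kappa},$$

and put $\Gamma=\Gamma_1\times\Gamma_2$.

*Step 1: an operator for one chain.* For $0\le w\in c_{00}(\Gamma_1)$ and $\alpha\le\kappa$ let

$$\varphi_\alpha(w)=\sum_{\sigma\in\Lambda_1^\alpha}\max\{w(\gamma):\gamma|\alpha=\sigma\}.$$

Each $\varphi_\alpha$ is increasing, subadditive and positively homogeneous. As $\alpha$ grows, $\varphi_\alpha(w)$ increases from $\varphi_0(w)=\max w$ to $\varphi_\kappa(w)=\|w\|_1$.

Let $F\subseteq\Gamma_1$ be finite. Let $0=\alpha_0<\dots<\alpha_m<\kappa$ include every ordinal at which two elements of $F$ first differ. If $w$ is supported in $F$, then $\alpha\mapsto\varphi_\alpha(w)$ is constant on each interval $(\alpha_{j-1},\alpha_j]$ and on $(\alpha_m,\kappa]$. Thus the sum in

$$P(w)=\varphi_0(w)\,b_0+\sum_{\alpha<\kappa}\big(\varphi_{\alpha+1}(w)-\varphi_\alpha(w)\big)\,b_\alpha\tag{7}$$

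is finite. The coefficients in (7) are nonnegative and add up to $\|w\|_1$. Summation by parts gives

$$P(w)=\sum_{j=1}^m\varphi_{\alpha_j}(w)\,(b_{\alpha_{j-1}}-b_{\alpha_j})+\|w\|_1\,b_{\alpha_m}.\tag{8}$$

In the same way, the decreasing family $(-a_\beta)$ defines functionals $\psi_\beta$ and an operator $Q$ on the nonnegative elements of $c_{00}(\Gamma_2)$.

*Step 2: the operator $p$.* Let $\pi_1:c_{00}(\Gamma)\to c_{00}(\Gamma_1)$ and $\pi_2:c_{00}(\Gamma)\to c_{00}(\Gamma_2)$ be given by summation over the other variable. Put

$$p(x)=P(\pi_1x^+)+Q(\pi_2x^-).$$

Fix a finite subset of $\Gamma$, and choose ordinals $\alpha_0,\dots,\alpha_m$ and $\beta_0,\dots,\beta_k$ as in Step 1 for its two projections. For all $x$ supported in this subset, (8) yields

$$\begin{aligned}p(x)={}&\sum_{j=1}^m\varphi_{\alpha_j}(\pi_1x^+)\,(b_{\alpha_{j-1}}-b_{\alpha_j})+\sum_{l=1}^k\psi_{\beta_l}(\pi_2x^-)\,(a_{\beta_l}-a_{\beta_{l-1}})\\&+\|x^+\|_1\,(b_{\alpha_m}-a_{\beta_k})+\Big(\sum_{\omega\in\Gamma}x(\omega)\Big)a_{\beta_k}.\end{aligned}$$

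The last term is linear in $x$. Every other term is a sublinear scalar function multiplied by a positive vector. Hence $p$ is sublinear.

*Step 3: linear minorants.* Let $T\le p$ be linear. Apply Lemma 4.3 to the map that sends $\gamma\in\Gamma_1$ to the function $\gamma'\mapsto T\mathbf 1_{\{(\gamma,\gamma')\}}$ in $E^{\Gamma_2}$. This map is constant on a large set $S_1$. Apply the lemma again to its constant value. We obtain a large set $S_2\subseteq\Gamma_2$ and $e\in E$ such that

$$T\mathbf 1_{\{(\gamma,\gamma')\}}=e\qquad\forall(\gamma,\gamma')\in S_1\times S_2.$$

Given $\alpha<\kappa$ and $n\ge1$, choose a set $F\subseteq S_1$ of $n$ functions with the same restriction to $\alpha$, and any $\gamma'\in S_2$. For $w=\frac1n\mathbf 1_F$ we have $\varphi_\zeta(w)=1/n$ whenever $\zeta\le\alpha$. Hence (7) gives

$$e=T\big(\tfrac1n\mathbf 1_{F\times\{\gamma'\}}\big)\le P(w)\le\tfrac1nb_0+\big(1-\tfrac1n\big)b_\alpha.$$

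Similarly, let $F'\subseteq S_2$ consist of $n$ functions with the same restriction to $\beta$, and let $\gamma\in S_1$. Testing $T\le p$ at $-\frac1n\mathbf 1_{\{\gamma\}\times F'}$ gives $-e\le-\frac1na_0-(1-\frac1n)a_\beta$. This proves (6).

*Step 4: the Banach case.* By normality the interval $[a_0,b_0]$ is bounded, so (7) gives $\|p(x)\|\le M\|x\|_1$ for some $M$. The inequalities $-p(x'-x)\le p(x)-p(x')\le p(x-x')$ then show that $p$ is Lipschitz. Its continuous extension is sublinear because the cone is closed. $\square$

**Theorem 4.5** *A vector lattice $E$ is Dedekind complete if and only if every sublinear operator from a real vector space into $E$ has a linear minorant.*

**Proof.** The "only if" part is the Hahn–Banach–Kantorovich theorem. For the converse, recall that a nonempty chain has a well-ordered cofinal subset with any prescribed first element.

We show first that $E$ is Archimedean. Let $u\ge0$ and $N=\{z\ge0: nz\le u\ \forall n\}$. The set $N$ is a convex cone. Suppose that it contains some $y\neq0$. Take a maximal chain in $N$, and a well-ordered cofinal family $(a_\beta)$ in it with $a_0=0$. Put $b_k=u/(k+1)$ for $k\ge0$.

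The element $e$ from (6) satisfies $e\ge a_\beta/2$ for all $\beta$, and $e\le u/n+u/(k+1)$ for all $n$ and $k$. So $e\in N$, and $2e+y$ is an element of $N$ strictly above the whole chain. This contradicts maximality. Thus $E$ is Archimedean, and (6) becomes $a_\beta\le e\le b_\alpha$. We conclude:

$$\text{between any two nonempty chains } A\le B \text{ there lies an element of } E.\tag{9}$$

Let $A$ be a nonempty chain that is bounded above, and let $U$ be the set of its upper bounds. By (9), each nonempty chain in $U$ has a lower bound in $U$. So $U$ has a minimal element. Since $U$ is closed under finite infima, this element is $\sup A$.

Finally, let $\{s_\zeta:\zeta<\theta\}$ be any nonempty set that is bounded above. By induction on $\eta$, the supremum of $\{s_\zeta:\zeta<\eta\}$ exists for $1\le\eta\le\theta$. Successor steps use the lattice operations, and limit steps use the suprema of chains. $\square$

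We return to continuous convex operators.

**Theorem 4.6** *Let $K$ be normal, and consider the following statements:*

*(i) for every Banach space $X$, each continuous $K$-convex map $X\to Y$ has a subgradient at every point;*

*(ii) for every set $\Gamma$, each Lipschitz sublinear operator $\ell_1(\Gamma)\to Y$ has an affine minorant.*

*If $Y$ is a Banach lattice with positive cone $K$, then each of them is equivalent to the Dedekind completeness of $Y$. If $Y$ is separable, then each of them is equivalent to the Daniell property of $K$.*

**Proof.** Clearly (i) implies (ii). By Proposition 4.4 and the closedness of $K$, statement (ii) implies (9) in $Y$.

Let $Y$ be a Banach lattice. Then (9) implies Dedekind completeness, as in the proof of Theorem 4.5. Conversely, let $Y$ be Dedekind complete. The operator $v\mapsto\inf_{t>0}(h(x+tv)-h(x))/t$ is sublinear, so it has a linear minorant. By Lemma 2.1 this minorant belongs to $\partial h(x)$.

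Now let $Y$ be separable. The Daniell property implies (i) by the proof of Theorem 4.2. Suppose that (9) holds and the Daniell property fails. Then there are $\delta>0$ and a decreasing sequence $(b_n)$ in $K$ such that the differences $u_n=b_n-b_{n+1}$ have norm at least $\delta$.

By normality, $\operatorname{dist}(u_n,-K)\ge\delta/c$. So there are $y_n^*\in K^*$ of norm one with $\langle y_n^*,u_n\rangle\ge\delta/c$. Since $Y$ is separable, $y_n^*$ converges weak* to some $y^*$ along an infinite set $M\subseteq\mathbb N$.

Call $w\in Y$ *admissible* if there is an infinite $S\subseteq M$ such that $\sum_{n\in F}u_n\le w$ for all finite $F\subseteq S$. In that case $\langle y^*,w\rangle\ge\delta/c$. Split such an $S$ into two infinite sets $S_1$ and $S_2$. By (9) there is $w_1$ with

$$\sum_{n\in S_1,\,n\le N}u_n\ \le\ w_1\ \le\ w-\sum_{n\in S_2,\,n\le N}u_n\qquad\forall N.$$

Both $w_1$ and $w-w_1$ are admissible. Since $b_1$ is admissible, it is a sum of $2^k$ admissible elements for every $k$. Hence $\langle y^*,b_1\rangle\ge2^k\delta/c$ for all $k$, which is impossible. $\square$

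**Remark 4.7** (a) For normal $K$ satisfying (i), the characterization in Theorem 3.4 holds for all reflexive $X$, separable or not. To see this, fix $x,v\in X$ and let $T\in\partial h(x+tv)$ with $t>0$. Then

$$h(x+tv)-h(x)\le tTv\le h(x+2tv)-h(x+tv).$$

Thus $T\in\partial^\varepsilon h(x)$ for small $t$. Moreover, $\langle y^*,Tv\rangle\ge\langle x^*,v\rangle$ for all $y^*\in K^*$ and $x^*\in\partial(y^*h)(x)$. By separation and reflexivity, (2) holds at $x$, and this is all that the proof of Theorem 3.4 requires.

(b) For a general normal cone we obtain only the necessary condition (9). Monotone completeness, the sufficient condition of [9] and [3], is not necessary. Let $\lambda$ be a Banach limit on $\ell_\infty$, and order

$$Y=\{(z,s,t)\in\ell_\infty\times\mathbb R^2: s+t=\lambda(z)\}$$

coordinatewise. If $h=(h_0,h_1,h_2)$ is convex and continuous, then Theorem 4.6 gives some $T_0\in\partial h_0(x)$. The scalar sum rule splits $\lambda\circ T_0\in\partial(h_1+h_2)(x)$ into subgradients of $h_1$ and $h_2$. So (i) holds.

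However, the increasing sequence $(\mathbf 1_{\{1,\dots,n\}},0,0)$ has no supremum. Both $(\mathbf 1,1,0)$ and $(\mathbf 1,0,1)$ are upper bounds of it, and no upper bound lies below both. We leave open the description of the nonseparable ordered spaces, other than lattices, that satisfy (i).
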